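# Exact Estimation in Random Delaunay Sensor Networks: Optimal Energy and the Cost of Walk-Sum Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*—The embedded subgraphs algorithm (ESA) of Delouille, Neelamani, and Baraniuk approaches the linear minimum mean-square-error (LMMSE) estimate geometrically, so every further digit costs communication energy. We determine how far this can be improved on the Delaunay triangulation of $N$ randomly placed sensors of unit density. Messages are real numbers that cost the squared distance traveled, and coefficients may be precomputed. When the partial correlations on all edges are positive, we prove two tight bounds, each holding with probability arbitrarily close to one. First, the least energy with which a linear scheme computes the *exact* estimate is $\Theta(N)$, no more than that of a bounded number of ESA iterations, whatever the condition number. This also holds for nonzero partial correlations of arbitrary signs and almost all noise variances. Second, among walk-sum schemes, a class containing ESA, embedded trees, belief propagation, and Gaussian elimination, the least energy is $\Theta(N\log N)$. No choice of subgraphs or schedule within that class is therefore order-optimal.

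*Index Terms*—Delaunay triangulation, distributed estimation, graphical models, lower bounds, sensor networks, walk-sums.

## I. INTRODUCTION

A battery-powered sensor network spends much of its energy on communication. It is therefore natural to ask how little communication a given estimation task requires.

Suppose that $N$ sensors observe $y=x+\epsilon$. The field $x$ is zero-mean Gaussian with precision matrix $Q$, and the independent Gaussian noise $\epsilon$ has diagonal covariance $R$. The LMMSE estimate solves

$$V\hat x=\bar y,\qquad V:=Q+R^{-1},\quad \bar y:=R^{-1}y. \tag{1}$$

Sensor $i$ holds $\bar y_i$ and must learn $\hat x_i$. The graphical model (GM) joins $i$ and $j$ when $Q_{ij}\ne0$.

Delouille, Neelamani, and Baraniuk [1] solve (1) by ESA, a block Jacobi iteration on small subgraphs. They test it on the Delaunay triangulation of uniformly placed sensors, charge each message its squared length, and observe an error that decays exponentially with energy. They regard noniterative methods such as [5] as too costly for loopy GMs, and they ask which subgraph sizes and sequences of decompositions are best.

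Later work placed ESA in a larger family. Embedded trees [2], Gaussian belief propagation [3], and general subgraph schedules [4] all accumulate sums over walks in the GM. So does Gaussian elimination [16].

For exact solution on a planar graph, nested dissection uses $O(N\log N)$ operations per data vector [6], [7]. On a grid, no elimination order does better [8]. Marching methods [9] are not eliminations and use $O(N)$ operations on a grid. Their extension to general graphs uses $O(|\mathcal E|+k^2)$ operations, where $\mathcal E$ is the edge set and $k$ is the size of a zero forcing set [10]. This does not help on a random triangulation, where $k$ is of order $N$: forcing cannot enter a triangle nested in a larger one when each outer vertex has two inner neighbors, and this pattern has positive density. Hierarchical solvers [11] reach near-linear cost by approximation.

We prove two results for random Delaunay networks with positive partial correlations, assuming real-valued messages and precomputed coefficients.

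- **Linear energy suffices.** A generalized marching algorithm computes $\hat x$ exactly with energy $O(N)$, which is optimal. It improves on nested dissection by a factor of order $\log N$, with routing costs included.
- **Walk-sum schemes need order $N\log N$.** This is tight as well. Unlike the bound of [8], ours allows a variable to be updated any number of times, messages to be relayed and merged anywhere, and unlimited local computation.

We know of no earlier proof of either statement. The first combines the path expansion of minors of planar networks [12] with first-passage percolation [13]. The second uses an adversarial choice of path, as in lower bounds for nonadaptive shortest-path algorithms [14], and disjoint crossings like the highways of [15]. Its main ingredient is a self-similar family of routes that makes a scheme pay separately at each length scale.

Section II defines the model. Section III presents the algorithm and its energy, and Section IV treats walk-sum schemes. Section V considers faults, and Section VI discusses limitations. The main proofs are in the appendices.

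## II. SENSOR NETWORKS AND LINEAR SCHEMES

### A. Random Delaunay Networks

Let $\Pi$ be a planar Poisson process of unit intensity. The sensors are its points in $S=[0,n]^2$, where $n$ is an integer. Given their number $N$, they are independent and uniform, as in [1]. Moreover, $N/n^2\to1$ in probability.

The GM $\mathcal G$ is the Delaunay triangulation of the sensors. Thus $Q$ is positive definite, and its off-diagonal entries are nonzero exactly on the edges of $\mathcal G$. We call the model *attractive* if all these entries are negative, that is, if the partial correlations on the edges are positive.

### B. Schemes and Their Energy

A *linear scheme* is a finite sequence of transmissions. In each, a sensor $i$ sends another sensor $j$ one linear combination of $\bar y_i$ and the values that $i$ has already received. This costs $|i-j|^2$, where sensors are identified with their positions. The *energy* of the scheme is the total cost.

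At the end, each sensor outputs one more such combination. The scheme is *exact* if the outputs equal $V^{-1}\bar y$ for every $\bar y$. The schedule and coefficients may depend on $V$ and on the positions.

This is the unidirectional cost model of [1]. If a third sensor lies in the disc with diameter $ij$, relaying through it costs no more than sending directly. We may therefore assume that all such discs are empty. Every transmission then follows an edge of $\mathcal G$.

For a set $F$ of sensors, let $\tau(F)$ be the least sum of squared edge lengths of a tree of sensors containing $F$. At energy $\tau(F)$, a member of $F$ can send one value to all of $F$, or collect a sum of values held in $F$.

## III. EXACT ESTIMATION WITH LINEAR ENERGY

### A. Marching Steps

Number the sensors by increasing height. A *clearing vector* for sensor $p$ is a vector $u_p$ such that $l_p:=Vu_p$ satisfies

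$$l_p(p)=1,\qquad l_p(q)=0\quad(q<p). \tag{2}$$

One always exists, namely the $p$th column of $V^{-1}$. Entries of $u_p$ more than one hop from $\{1,\dots,p\}$ do not affect (2), and we always set them to zero. The *front* of $p$ is

$$F_p:=\{q\ge p: u_p(q)\ne0\ \text{or}\ l_p(q)\ne0\}.$$

It lies within two hops of $\{1,\dots,p\}$, and hence near the horizontal line through $p$.

Each sensor starts with registers $r_q=\bar y_q$ and $s_q=0$.

**Forward step** ($p=1,\dots,N$): Sensor $p$ sends $c_p:=r_p$ to $F_p$. Each $q\in F_p$ sets

$$r_q\leftarrow r_q-c_pl_p(q),\qquad s_q\leftarrow s_q+c_pu_p(q).$$

Then $p$ collects $g_p:=\sum_{q\in F_p}\big(u_p(q)r_q+l_p(q)s_q\big)$.

**Backward step** ($p=N,\dots,1$): Sensor $p$ collects one more sum and outputs

$$\hat x_p=g_p-\sum_{q>p}l_p(q)\hat x_q. \tag{3}$$

*Lemma 1:* This scheme is exact and has energy at most $3\sum_p\tau(F_p)$.

*Proof:* Put $v=\sum_{q\le p}c_qu_q$. After forward step $p$, we have $r=\bar y-Vv$, this vector vanishes at indices up to $p$, and $s$ agrees with $v$ at indices from $p$ on. Hence

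$$g_p=u_p^Tr+l_p^Tv=u_p^T\bar y=l_p^TV^{-1}\bar y.$$

By (2), equation (3) is back substitution for $V^{-1}\bar y$. Each front is used three times. ∎

### B. Energy

Classical marching needs a very short clearing vector for almost every sensor. In a random network we must allow all lengths. A separator argument bounds the fraction of sensors with no clearing vector of radius $\ell$ by $O(1/\ell)$. Since a front of that radius has size about $\ell$, this only suggests a cost of order $N$ at each of $\log N$ scales. We improve the fraction to $O(\ell^{-17/16})$ away from the boundary, which makes the sum over scales converge.

*Theorem 1:* There is $c>0$, and for each $\delta>0$ there is $C_\delta$, such that for large $n$ the positions have the following properties with probability at least $1-\delta$.

1. Every attractive model on $\mathcal G$ has an exact linear scheme of energy at most $C_\delta N$.
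2. The same holds for every $Q$ with graph $\mathcal G$ and Lebesgue-almost every vector of noise variances.
3. For every model with graph $\mathcal G$, every exact linear scheme has energy at least $cN$.

The bound in part 3 applies whenever every sensor transmits at least once. In particular, it applies to a single iteration of Jacobi or ESA. Part 2 requires neither diagonal dominance nor convergence of ESA. See Appendix II for the proof.

## IV. LIMITS OF WALK-SUM SCHEMES

### A. Walk-Sum Schemes

Consider an attractive model. By rescaling each sensor's input and output, assume that $V=I-A$, where $A\ge0$ has zero diagonal. Positive definiteness and the Perron–Frobenius theorem give $\rho(A)<1$.

For a walk $w$ starting at $w_0$, let $\phi(w)>0$ be the product of the entries of $A$ along it. Then $\hat x_i$ is the sum of $\phi(w)\bar y_{w_0}$ over all walks ending at $i$ [3].

A *walk-sum with anchor $a$* is such a sum over some set of walks ending at $a$. The input $\bar y_i$ corresponds to the trivial walk at $i$. In a *walk-sum scheme*, sensors form their messages and outputs by two operations.

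**Extend:** Append to a walk-sum with anchor $a$ any set of walks from $a$ to some $a'$. This multiplies it by a precomputed number.

**Merge:** Add walk-sums with the same anchor.

No operation may produce the same walk twice, and the output of sensor $i$ has anchor $i$. The sets of walks may be infinite, and an anchor may be far from the sensor holding the value.

Started from zero, ESA with any decomposition has this form. So do the iterations of [2], [4], the mean updates of belief propagation [3], and elimination in any order [16].

### B. Energy

*Theorem 2:* There is $c>0$, and for each $\delta>0$ there is $C_\delta$, such that for large $n$ the following holds with probability at least $1-\delta$. For every attractive model on $\mathcal G$, the least energy of an exact walk-sum scheme lies between $cN\log N$ and $C_\delta N\log N$.

The lower bound rests on a simple observation. If walks can visit two regions in either order, then a fixed schedule must process one of them twice, unless it carries a value around them. Nesting such pairs makes repetition exponentially expensive, while carrying values costs order $N$ at each scale. See Appendix III for the proof.

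## V. FAULT TOLERANCE

A finite scheme has no feedback, which makes temporary faults easy to handle. As in Robust ESA [1], let each sensor store the last value received for each message. In every round in which it is awake, it recomputes and sends all its messages.

Suppose that each link used by the scheme delivers infinitely often. By induction along the schedule, each stored value is eventually correct and stays correct. The schemes of Theorem 1 therefore reach $\hat x$ after finitely many rounds, each costing $O(N)$.

Alternatively, suppose that transmissions fail independently with probability $f<1$ and that the sender learns of each failure. Retransmission then multiplies the expected energy by $1/(1-f)$.

## VI. DISCUSSION AND CONCLUSION

For attractive models on random Delaunay networks, exact estimation costs $\Theta(N)$ energy, and $\Theta(N\log N)$ within the walk-sum family. Loops alone thus cost only a constant factor over a single exchange between neighbors. Reaching that order requires operations other than the accumulation of walks.

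These results concern the number and length of real-valued messages. The setup is global and is not charged, so the model suits repeated estimation with a fixed $V$. Like classical marching, our algorithm is sequential and may amplify rounding errors severely. We claim no bound in bits, and our constants are too large to say anything about networks of a few hundred sensors.

We leave open whether linear energy is compatible with numerical stability, and whether the exceptional noise variances in Theorem 1 can be removed.

## APPENDIX I
## GEOMETRY OF THE NETWORK

Below, $c$ and $C$ are positive absolute constants when used in bounds, and "w.h.p." means with probability tending to one. The disc of radius $\ell$ about $z$ is $B(z,\ell)$. We use the almost sure general position of $\Pi$ without comment.

### A. Hop Distances

Let $\mathcal G_\infty$ be the Delaunay triangulation of $\Pi$. Let $d(z,z')$ be the hop distance in $\mathcal G_\infty$ between the points of $\Pi$ nearest to $z$ and $z'$. We use the following case of [13, Th. 1 and Cor. 2], with unit passage times.

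*Theorem 3 [13]:* There is $\mu\in(0,\infty)$ such that, for every $\kappa>1/2$, some $\gamma>0$ satisfies

$$\Pr\big(|d((0,0),(k,0))-\mu k|\ge k^\kappa\big)\le e^{-k^\gamma}$$

for all large integers $k$.

Call a location $z$ *$\ell$-regular* if:

- (a) every disc of radius $\log\ell$ centered in $B(z,20\ell)$ contains between $1$ and $\log^3\ell$ points of $\Pi$;
- (b) $\big|d(v,w)-\mu|v-w|\big|\le\ell^{3/5}$ for all $v,w\in\Pi\cap B(z,10\ell)$.

By (a), points of $\Pi$ in $B(z,15\ell)$ have Voronoi cells of radius at most $\log\ell$ and edges of length at most $2\log\ell$. If $\ell\le n$, every location in $S\cap B(z,15\ell)$ also has a sensor within $3\log\ell$.

*Lemma 2:* The probability that $z$ is not $\ell$-regular decays faster than every power of $\ell$.

*Proof:* For (a), use Poisson tail bounds on a unit grid of slightly smaller and slightly larger discs. Given (a), a segment of length $t$ in $B(z,15\ell)$ meets $O((t+\log\ell)\log^2\ell)$ cells. This proves (b) for distances up to $2\sqrt\ell$. It also shows that moving an endpoint by $O(1)$ changes $d$ by $O(\log^3\ell)$.

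For longer distances, round the endpoints to the unit grid and then the distance to an integer. Apply Theorem 3 with $\kappa=0.55$, invariance under rigid motions, and a union bound over $O(\ell^4)$ pairs. ∎

A *crossing* of a rectangle is a path in $\mathcal G_\infty$ whose Voronoi cells, intersected with the rectangle, form a connected chain between two specified opposite sides.

*Lemma 3:* Let $z$ be $\ell$-regular, with $\ell$ large. A rectangle in $B(z,5\ell)$ has at least $\mu t-2\ell^{3/5}$ vertex-disjoint crossings between two opposite sides of length $t$.

*Proof:* Suppose that a set of cells meets every such crossing. By the Hex theorem [17], in its form for a rectangle covered by two closed sets, it contains a crossing between the other two sides. By (a) and (b), it has at least $\mu(t-2\log\ell)-\ell^{3/5}$ members. Menger's theorem finishes the proof. ∎

### B. Communication Along Lines

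A *wall* $\sigma$ is a connected union of $|\sigma|\ge1$ unit lattice edges in $S$. Let $\rho_q$ be the greatest distance from $q$ to a point within two hops of it in $\mathcal G_\infty$. Let $Y(\sigma)$ consist of the sensors $q$ with $\operatorname{dist}(q,\sigma)\le\rho_q+1$, and put

$$\Xi(\sigma):=|Y(\sigma)|+\tau(Y(\sigma)).$$

*Lemma 4:* We have $\mathbb E\,\Xi(\sigma)^2\le C|\sigma|^2$. W.h.p., $\Xi(\sigma)\le Cn$ for all $n+1$ horizontal lattice rows of $S$.

*Proof:* For $z\in S\cap\mathbb Z^2$, let $\nu_z=|\Pi\cap B(z,1)|$. Let $\xi_z$ be the least integer $k\ge1$ for which all the $k\times k$ squares tiling $z+[-20k,20k]^2$ meet $\Pi$. Then $\Pr(\xi_z>k)\le1600e^{-k^2}$.

Points $q\in B(z,1)$ have $\rho_q\le6\xi_z$. Unless the network is empty, some sensor is within $3\xi_z$ of $z$.

Join the sensors nearest to adjacent lattice points of $\sigma$. Attach each $q\in Y(\sigma)$ to one of these sensors by a link of length at most $2(\rho_q+2)$. This gives

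$$\Xi(\sigma)\le C\sum_{z\in S\cap\mathbb Z^2}(1+\nu_z)\,\xi_z^2\,\mathbf 1\{\operatorname{dist}(z,\sigma)\le8\xi_z\}. \tag{4}$$

Minkowski's inequality proves the first claim.

W.h.p., all $\nu_z$ and $\xi_z$ are at most $\log n$. Replace a term of (4) by zero when its own variables violate this bound. For a row $\sigma$, group the terms by column. The column sums have bounded means, are $O(\log^4n)$, and are independent when spaced $C\log n$ apart. Hoeffding's inequality on each residue class bounds the total by $Cn$, except with probability $O(\log n)\exp(-cn/\log^9n)$. Take a union bound over the rows. ∎

## APPENDIX II
## PROOF OF THEOREM 1

### A. Removing the Boundary

Let the *core* $\mathcal I$ consist of the sensors whose neighbors in $\mathcal G_\infty$ all lie in $S$. These sensors have the same neighbors in $\mathcal G$ as in $\mathcal G_\infty$. The remaining sensors form a set $Z\subseteq Y(\partial S)$. Block elimination gives

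$$\hat x_Z=(V^{-1})_{ZZ}\big(\bar y_Z-V_{Z\mathcal I}V_{\mathcal{II}}^{-1}\bar y_{\mathcal I}\big),\qquad
\hat x_{\mathcal I}=V_{\mathcal{II}}^{-1}\big(\bar y_{\mathcal I}-V_{\mathcal IZ}\hat x_Z\big).$$

The product with $(V^{-1})_{ZZ}$ costs at most $|Z|\tau(Z)$, whose mean is $O(n^2)$ by Lemma 4. The products with $V_{Z\mathcal I}$ and $V_{\mathcal IZ}$ use edges of $\mathcal G_\infty$ once each. Their mean cost is $O(n^2)$ by stationarity and the Gaussian tail of edge lengths.

It remains to bound the energy of the marching scheme for $V_{\mathcal{II}}$. In Sections B–D, all vectors and matrices are restricted to the core.

### B. Blocked Sensors

Call $p$ *$\ell$-blocked* if it has no clearing vector supported in $B(p,\ell)$.

*Lemma 5:* Let $P\subseteq X$ be sets of sensors. Suppose that each $p\in P$ is $\ell$-blocked and satisfies $X\subseteq B(p,\ell)$. Let $T\subseteq X$ lie higher than all of $P$. Let $\Gamma$ be disjoint from $X$, and suppose that all neighbors of $X$ outside $X\cup\Gamma$ lie higher than all of $P$. With $M:=-V_{XX}^{-1}V_{X\Gamma}$,

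$$|P|\le\operatorname{rank}M-\operatorname{rank}M_{T\Gamma}.$$

*Proof:* For $p\in P$, system (2) has no solution supported in $B(p,\ell)$. By linear duality and symmetry of $V$, there is a vector $w^p$ with

$$w^p(p)=1,\qquad w^p(q)=0\ \ (q>p),\qquad Vw^p=0\ \text{on }B(p,\ell).$$

The restrictions $w^p_X$ are triangular on $P$, and hence independent. They satisfy $w^p_X=Mw^p_\Gamma$ and vanish on $T$. The vectors in the range of $M$ that vanish on $T$ form a space of the stated dimension. ∎

### C. Blocked Sensors Are Rare

Put $b=\ell^{15/16}$. The *tile* based at $z$ is

$$z+[-\ell/8,\ell/8]\times[-b/2,-b/4].$$

*Lemma 6:* Let $\ell$ be large, let $z$ be $\ell$-regular, and suppose that $B(z,20\ell)\subseteq S$. For every attractive model, the tile contains at most $C\ell^{7/8}$ sensors that are $\ell$-blocked. For any $Q$ with graph $\mathcal G$, the same holds for almost all noise variances.

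*Proof:* Take $z=0$ and put $a=\ell^{7/8}$. We enclose the tile by a nearly shortest path $\Gamma$ and show that $M_{T\Gamma}$ has nearly full column rank.

*1) The enclosing path.* Consider the broken line through $(-\ell/2,0)$, $(0,-b)$, and $(\ell/2,0)$. Extend its ends to the abscissas $\pm(\ell/2+a)$, where its height is $2\ell^{13/16}$. Its length is

$$\ell+O(a+b^2/\ell)=\ell+O(a).$$

Join the sensors nearest to its three corners by two shortest paths. By (b), a vertex $v\in B(0,10\ell)$ on the shortest path from $v_1$ to $v_2$ obeys

$$|v_1-v|+|v-v_2|\le|v_1-v_2|+3\ell^{3/5}/\mu.$$

It is therefore within $O(\ell^{4/5})$ of the segment $v_1v_2$. Since edges are short, neither path can leave the disc.

Concatenate the paths and erase loops. Choose a subpath that starts above the horizontal axis on the left, ends above it on the right, and has all other vertices below it. Let $\Gamma$ be the set of those other vertices. Then

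$$|\Gamma|\le\mu\ell+O(a). \tag{5}$$

The subpath meets the axis at abscissas $\pm\ell/2+o(a)$, because $4/5+1/16<7/8$. Together with the axis, it bounds a Jordan domain $D$ containing the tile.

Let $X$ be the sensors inside $D$, and let $T$ be those members of $X$ that have a neighbor above the axis. The set $T$ lies higher than the tile, and $X$ is within distance $\ell$ of every point of the tile. By planarity, any neighbor of $X$ outside $X\cup\Gamma$ is above the axis. Thus Lemma 5 applies to the blocked sensors of the tile.

*2) Disjoint paths.* Lemma 3 gives $m\ge\mu\ell-O(a)$ disjoint top-to-bottom crossings of $[-\ell/2+a,\ell/2-a]\times[-\ell,\ell]$.

Follow one from its last vertex above the axis. It passes the axis at distance $\Omega(\ell^{13/16})$ from the enclosing path, so its next vertex is in $T$. It then remains in $X$ until it reaches $\Gamma$. We obtain disjoint paths from $t_j\in T$ to $\gamma_j\in\Gamma$, for $j=1,\dots,m$, numbered from left to right. Write $T_0$ and $\Gamma_0$ for these sets of endpoints.

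A *linkage* is any family of $m$ disjoint paths from $T_0$ to $\Gamma_0$ whose vertices, except the last of each path, lie in $X$. Attach to each $t_j$ the piece of edge by which its original crossing arrived from the axis. Every linkage then becomes a family of disjoint crosscuts of $D$. Hence every linkage joins $t_j$ to $\gamma_j$ for all $j$.

*3) A nonzero minor.* As in [12],

$$\det V_{XX}\,\det M_{T_0\Gamma_0}=\sum_{\text{linkages }\mathcal P}\ \prod_{ij\in\mathcal P}(-V_{ij})\ \det V_{X\setminus\mathcal P,\,X\setminus\mathcal P}. \tag{6}$$

Indeed, by Cramer's rule, the left side is the determinant of $V_{XX}$ with column $t_j$ replaced by $-V_{X\gamma_j}$ for each $j$. In its permutation expansion, the cycles meeting $T_0$ form a linkage. Since $t_j$ is joined to $\gamma_j$, each path is one cycle. A path with $e$ edges has permutation sign $(-1)^{e-1}$, and its replaced column supplies one more minus sign. This proves (6).

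For an attractive model, every term of (6) is positive.

For general signs, regard (6) as a polynomial in the diagonal of $V$. Choose a linkage $\mathcal P$ with the fewest vertices. We claim that any linkage $\mathcal P'$ on the same vertices equals $\mathcal P$.

By minimality, no path of either linkage has a chord. None of the used vertices lies strictly left of the first crosscut $P_1$ of $\mathcal P$. An edge of $P_1'$ on that side would therefore be a chord of $P_1$. So $P_1'$ lies weakly right of $P_1$. By symmetry, the two coincide. Removing them and repeating proves the claim.

Consequently, the monomial $\prod_{i\in X\setminus\mathcal P}V_{ii}$ occurs in exactly one term of (6), with nonzero coefficient. Since $V_{ii}=Q_{ii}+1/R_{ii}$, the minor is nonzero for almost all noise variances.

In both cases, $\operatorname{rank}M_{T\Gamma}\ge m$. Lemma 5 and (5) bound the number of blocked sensors by $|\Gamma|-m=O(a)$. ∎

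### D. Summing Over Scales

Let $\ell$ range over powers of two from a large constant $\ell_0$ to $\ell_1=\Theta(n^{16/17})$. At each scale, partition the plane into tiles. Only finitely many tiles meet $S$, so the exceptional variances from Lemma 6 still form a null set.

Call a core sensor *settled at scale $\ell$* if its tile has an $\ell$-regular base and the sensor is not $\ell$-blocked. There are three kinds of unsettled sensors.

1. Those in tiles with an irregular base have expected number $O(n^2\ell^{-2})$, by Lemma 2 and the Cauchy–Schwarz inequality.
2. Those in tiles covered by Lemma 6 number $O(n^2\ell^{-31/16}\ell^{7/8})=O(n^2\ell^{-17/16})$.
3. The rest are blocked and lie within $21\ell$ of $\partial S$.

Cover the last region by $O(n/\ell)$ lattice rectangles in $S$ with sides at most $\ell/2$. For each, apply Lemma 5 with $X$ its core sensors, $\Gamma$ all other core sensors, and $T=\emptyset$. The number blocked is at most the number with a neighbor outside the rectangle. Its mean is $O(\ell)$ by Lemma 4.

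Thus the number unsettled at scale $\ell$ is at most a variable $U_\ell$ that depends only on $\Pi$ and satisfies

$$\mathbb EU_\ell=O(n^2\ell^{-17/16}+n)=O(n^2\ell^{-17/16}). \tag{7}$$

Choose each clearing vector at the first scale where its sensor is settled. By (a), the front then lies within $O(\log\ell)$ of a horizontal segment of length $O(\ell)$, and it has $O(\ell\log^2\ell)$ members. Relays along that segment connect them by links of length $O(\log\ell)$. Hence $\tau(F_p)=O(\ell\log^4\ell)$.

For a sensor that is never settled, choose any clearing vector. Its front lies in $Y(\sigma)$ for the nearest lattice row $\sigma$. By Lemma 4, w.h.p. all these fronts have $\tau(F_p)\le Cn$. On that event,

$$\sum_p\tau(F_p)\le C\Big(N+\sum_\ell U_\ell\,\ell\log^4\ell+nU_{\ell_1}\Big).$$

By (7), the right side has mean $O(n^2)$. Markov's inequality, Lemma 1, and Section A prove parts 1 and 2.

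### E. The Lower Bound

If sensor $i$ never transmits, exactness forces the $i$th column of $V^{-1}$ to vanish off the diagonal. The same is then true of $V$, so $i$ has no neighbors. Hence every sensor transmits.

Pack $S$ with disjoint $3\times3$ squares. Independently and with positive probability, each contains exactly one sensor, located in its central unit square. W.h.p. there are at least $cn^2$ such sensors, and each spends at least one unit of energy. This proves part 3. ∎

## APPENDIX III
## PROOF OF THEOREM 2

### A. The Upper Bound

We use nested dissection [6]. Split $S$ recursively into four nearly equal lattice rectangles until all sides are at most two. Call a sensor *interior* to a rectangle if it and all its $\mathcal G_\infty$-neighbors lie there. Assign each core sensor to the deepest such rectangle. Order the sensors by decreasing depth, with $Z$ last.

Elimination in this order is a walk-sum scheme [16]. Its forward value at $p$ sums the walks ending at $p$ that use no later vertex. Its backward step adds the remaining walks, split at their last visit to a vertex later than $p$. Sensor $p$ thus sends one value to, and collects one sum from, the later sensors that it can reach through earlier ones.

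Suppose that $p$ is assigned to a rectangle $K$ with sides of order $k$. Every earlier sensor reached in this way is interior to $K$. Hence $p$ and the later sensors reached lie in $K$ and are interior to none of its children. They belong to $Y(\sigma)$, where $\sigma$ consists of the boundaries of $K$ and its children.

The sensors assigned to $K$ therefore cost at most $2\Xi(\sigma)^2$, which has mean $O(k^2)$. Similarly, $Z$ has mean cost $O(n^2)$. Summing over $O(\log n)$ depths and applying Markov's inequality proves the upper bound.

### B. From Walks to Chains

For the lower bound, we first note that w.h.p.

$$\text{every relay path between sensors at distance }t\ge\sqrt n\text{ costs at least }t/5. \tag{8}$$

It suffices to consider self-avoiding paths. For an integer $t$, a path spanning distance at least $t$ with energy at most $t/4$ has $m\ge4t$ hops, by the Cauchy–Schwarz inequality. By the volume formula for a ball in $\mathbb R^{2m}$, the expected number of such $m$-hop paths starting in $S$ is at most

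$$n^2(\pi t/4)^m/m!\le n^2(\pi e/16)^m.$$

Summing over $m\ge4t$ and $t\ge\lfloor\sqrt n\rfloor$ proves (8).

Assume (8), and assume that the center of $S$ is $n$-regular. Fix an exact walk-sum scheme of energy $\lambda$. After the relaying of Section II-B, every hop has length at most $6\log n$.

All walks have positive weight and none is counted twice. Exactness therefore forces every walk $w$ to occur in the output at its last vertex. Tracing that occurrence backward gives a *chain*: a sequence of transmissions, increasing in time, each sent by the receiver of the preceding one. The chain runs from the first vertex of $w$ to the last, and its anchors occur along $w$ in nondecreasing order.

From now on, measure distances in units of $h=n^{2/3}$. The square has side $n'=n^{1/3}$, and hops have length at most one. Consider the integer lattice in these units, at distance at least three from $\partial S$.

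Each lattice edge determines a $2\times1$ rectangle, the union of the unit squares centered at its ends. By Lemma 3, this rectangle has at least $\mu h/2$ disjoint lengthwise crossings. Choose one uniformly at random.

Let $H_z$ be the union of the four chosen crossings at the lattice point $z$, and let $H=\bigcup_zH_z$. Each $H_z$ lies within distance two of $z$. It is connected in $\mathcal G$, because the cells of a horizontal and a vertical crossing meet in the square at $z$. For adjacent $z$ and $z'$, the sets $H_z$ and $H_{z'}$ intersect.

Each sensor belongs to $H$ with probability $O(1/h)$. Define the *mass* of a transmission as its original energy divided by $h$. We may then fix $H$ so that

$$\text{the transmissions anchored in }H\text{ have total mass at most }C\lambda/h^2. \tag{9}$$

Only these transmissions are considered below. By (8), a chain spanning distance $t\ge1$ has mass at least $t/5$.

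Every lattice path lifts to a walk through the successive sets $H_z$. It therefore has a chain that starts and ends within distance two of its endpoints. Each transmission of that chain can be given a *mark* on the lattice path, within distance two of its anchor, so that the marks advance monotonically.

### C. A Self-Similar Family of Routes

Let $k_j=10^{j+4}$. A *figure* of level $j$, centered at the origin, has terminals $(\pm k_j,0)$ and a family of *routes* between them. At level zero, the only route is the straight segment.

For $j\ge1$, write $k=k_j$ and $k'=k/10$. The figure has two children of level $j-1$, centered at $(\pm2k',0)$. Its left-to-right routes are of two types.

**Straight:** Follow the axis, passing through the left child and then the right child.

**Twisted:** Follow the axis to $(-5k',0)$. Go through $(-5k',2k')$ and $(4k',2k')$ to $(4k',0)$. Return along the axis through the right child and then the left child to $(-4k',0)$. Go through $(-4k',-2k')$ and $(5k',-2k')$ to $(5k',0)$, and finish along the axis.

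In both types, the routes through the children are chosen freely. Right-to-left routes are the reversals. We identify a figure with the union of its routes. Its total length is $O(k)$, since its two children are ten times smaller. Its off-axis part lies in $[-k/2,k/2]\times[-k/5,k/5]$.

We need the following separation property.

**(S)** Let $u$ be a terminal of a child. If $v,u,w$ occur in this order on a route and $|v-w|<k'/2$, then $v$ and $w$ lie on the axis with $u$ between them.

For a straight route, the vertical line through $u$ separates $v$ from $w$, and the route stays on the axis at horizontal distances less than $k'/2$ from $u$. For a twisted route, the part before $(4k',0)$ is at least $k'$ from everything after $u$. Likewise, the part after $(-4k',0)$ is at least $k'$ from everything before $u$. So $v$ and $w$ lie in the middle part, where the first argument applies.

A chain *follows* a route of level $j$ if it has monotone marks on the route, as above, and starts and ends within $k_j/5$ of the respective terminals.

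The *displacement* of a transmission is the distance from its sender to its anchor. A transmission has *class $j$* if its displacement is at most $3k_j$ and, when $j\ge1$, exceeds $k_j/1000$. Each transmission has at most five classes.

For a figure $g$ of level $j$ and a time interval $I$, let $W_g(I)$ be $5000/k_j$ times the mass of the class-$j$ transmissions in $I$ anchored within distance two of $g$.

*Lemma 7:* Suppose that a chain in $I$ follows a route of $g$. Then either $W_g(I)\ge1$, or $j\ge1$ and the chain contains two disjoint subchains that follow the routes through the children, in the order visited.

*Proof:* Put $k=k_j$ and $\eta=k/1000\ge10$. If $j=0$, stop the chain when it first reaches distance $\eta$ from its start. This part has class zero and mass at least $\eta/5$, so $W_g(I)\ge1$.

Let $j\ge1$. Call a transmission *tight* if its displacement is at most $\eta$, and *loose* otherwise. Suppose that a maximal run of loose transmissions reaches distance $\eta$ from its own start. It begins at the start of the chain or just after a tight transmission, and hence within $k/5$ of $g$. Until it first reaches that distance, all its displacements lie in $(\eta,3k]$. Again $W_g(I)\ge1$.

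Otherwise, tight transmissions exist, and successive tight transmissions have marks within $3\eta+5\le4\eta<k'/2$ of each other. The first and last tight marks are less than $k/2$ from the respective terminals. They therefore lie before and after both children.

Fix a child. By (S), the first tight mark at or after its entry is within $4\eta$ of that entry. Similarly, the last tight mark at or before its exit is within $4\eta$ of that exit. The subchain between these two transmissions has all its marks on the child's route. Its ends are within $6\eta<k'/5$ of the child's terminals, so it follows that route. Monotonicity of the marks makes the two subchains disjoint and correctly ordered. ∎

Define $\Phi_g(I)$ as $3^jW_g(I)$ plus the values of $\Phi$ on $I$ for the children of $g$. This quantity is additive over disjoint time intervals. Call $I$ *complete* for $g$ if, for one of the two directions, every route in that direction is followed by some chain in $I$.

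*Lemma 8:* If $I$ is complete for a figure $g$ of level $j$, then $\Phi_g(I)\ge3^j$.

*Proof:* We use induction on $j$. We may assume that $W_g(I)<1$. Then $j\ge1$, and every following chain splits as in Lemma 7.

Let the children be $g_1$ and $g_2$. Consider the route type that visits $g_1$ first; it fixes a direction for each child. Let $t_1$ be the earliest time by which every route of $g_1$ in that direction has been followed within $I$. Some route of $g_1$ cannot be finished sooner. Combine it with each route of $g_2$ in turn. This shows that the part of $I$ up to $t_1$ is complete for $g_1$, and that the part after $t_1$ is complete for $g_2$.

The other route type gives a time $t_2$ with the roles of the children exchanged. Suppose that $t_1\le t_2$; the other case is symmetric. The parts of $I$ up to $t_1$ and after $t_2$ are disjoint, and both are complete for $g_1$. Therefore

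$$\Phi_g(I)\ge\Phi_{g_1}(I)+\Phi_{g_2}(I)\ge2\cdot3^{j-1}+3^{j-1}=3^j.\qquad∎$$

### D. Averaging Over Positions and Scales

Let $m_j$ be the total mass of class $j$. Fix $J$ with $k_J\le n'/10$. A figure of level $J$ fits at $\Omega(n'^2)$ lattice positions. At each, the whole schedule is complete, by Section B.

Sum Lemma 8 over these positions. The figure has $2^{J-j}$ descendants of level $j$. A given anchor is within distance two of a given descendant for only $O(k_j)$ translations, and this cancels the factor $1/k_j$ in $W$. Hence

$$c\,n'^2\,3^J\le\sum_{j\le J}3^j\,2^{J-j}m_j,\qquad\text{that is,}\qquad c\,n'^2\le\sum_{j\le J}(2/3)^{J-j}m_j.$$

There are $\Theta(\log n)$ admissible values of $J$. Summing over them and using (9) gives

$$c\,n'^2\log n\le3\sum_jm_j\le C\lambda/h^2.$$

Since $hn'=n$, we conclude that $\lambda\ge c\,n^2\log n$. The events used depend only on $\Pi$, so the bound holds simultaneously for all attractive models and all exact walk-sum schemes. ∎
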